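# Causal Discovery with a Bounded Number of Coincidences

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithfulness is usually defended on the grounds that violating it requires a coincidence among the parameters of a causal model. This argument does not say what is lost when a coincidence occurs. We ask how many false discoveries $\kappa$ coincidences can cause in a linear Gaussian model, where coincidences are counted as a codimension. Consider any DAG that fits the distribution with no more edges than the true DAG, such as a sparsest fitting DAG. We prove that the two graphs are Markov equivalent after deleting at most $2\kappa$ vertices. The fitted graph therefore makes at most $2\Delta\kappa$ false discoveries, including orientation errors, where $\Delta$ is the true maximum degree. It has at most $3\kappa^2+\kappa$ false adjacencies, regardless of the size and degree of the graphs. The first bound is exact, and the other two are optimal up to absolute constants. For bounded degree, we also show that false discovery determines the exponent of the Bayes error between two DAGs up to a constant factor.

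## 1 Introduction

Causal discovery from observational data typically assumes faithfulness: every conditional independence is explained by the causal graph. The classical justification is that unfaithful parameters form a set of measure zero (Spirtes et al., 2001; Meek, 1995; see Boeken et al., 2024, for nonparametric analogues). But a large system may contain a few mechanisms that were tuned by design or by selection. One then needs to know how much of the inferred graph can still be trusted.

Jahn et al. (2026) study false positive error control under weak forms of faithfulness. They use a notion of false discovery, due to Taeb et al. (2024), that accounts for both adjacencies and orientations. Their algorithm is motivated by examples on four variables, in which one or two equations among the parameters produce false discoveries. These examples raise a quantitative question: *how many false discoveries can a given number of such equations produce in an arbitrarily large graph?* Counting unfaithful independencies does not answer it, because one equation can create exponentially many of them.

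The closest earlier results concern exact recovery. Under faithfulness, every sparsest fitting directed acyclic graph (DAG) is Markov equivalent to the true DAG. Raskutti and Uhler (2018) obtain this conclusion from conditions on adjacent pairs and unshielded triples only, and Canonne et al. (2017) use a similar argument for discrete networks. These results give no error bound once their conditions fail. Drton et al. (2024) study the consequences of adding one independence statement to a Gaussian DAG model, while Uhler et al. (2013) and Lin et al. (2014) estimate the volume of nearly unfaithful parameters. Evans (2020) compares DAG models through their tangent spaces, which encode the skeleton at a diagonal covariance matrix. Boege et al. (2023) bound the dimension of the intersection of a covariance graph model and a concentration graph model by the number of vertices plus the number of common edges. We will see that the analogous bound for two DAGs is false.

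**Contributions.** Consider a linear Gaussian model with DAG $G^*$ and covariance matrix $\Sigma^*$. We define its *number of coincidences* as the number of dimensions lost by imposing all conditional independencies of $\Sigma^*$ on the model of $G^*$. For instance, if the parameters are drawn from a density and an adversary then overwrites $\kappa$ of them, there are at most $\kappa$ coincidences. We bound the error of a DAG $\widehat G$ under the following assumptions:

1. the true model has at most $\kappa$ coincidences;
2. $\widehat G$ fits $\Sigma^*$ and has no more edges than $G^*$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

- *(a) There is a set $S$ of at most $2\kappa$ vertices such that $\widehat G-S$ and $G^*-S$ are Markov equivalent.*
- *(b) If $G^*$ has maximum degree at most $\Delta$, then $\mathrm{FD}(\widehat G,G^*)\le \mathrm{FD}(G^*,\widehat G)\le 2\Delta\kappa$.*
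- *(c) $\widehat G$ has at most $3\kappa^2+\kappa$ false adjacencies and misses at most $3\kappa^2+\kappa$ true adjacencies.*

Here $\mathrm{FD}(\widehat G,G^*)$ counts false discoveries and $\mathrm{FD}(G^*,\widehat G)$ counts false negatives. Every sparsest fitting DAG satisfies Assumption 2. So does a maximizer of the BIC score, with probability tending to one as the sample size grows (Haughton, 1988; Chickering, 2002).

We give matching examples in Proposition 10. In particular, the worst-case number of false adjacencies is $\Theta(\kappa\min\{\kappa,\Delta\})$ for $\Delta\ge3$. Theorem 11 extends the argument to near-coincidences in finite samples.

## 2 Background

### 2.1 Linear Gaussian models

A linear Gaussian structural equation model (SEM) on $[n]=\{1,\dots,n\}$ has the form
$$X=AX+\operatorname{diag}(\omega)^{1/2}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$
with noise variances $\omega_i>0$. Its graph has an edge $i\to j$ whenever $A_{ji}\ne0$ and is required to be acyclic. With $B=\operatorname{diag}(\omega)^{-1/2}(I-A)$, we have $BX=\varepsilon$ and $\Sigma^{-1}=B^\top B$.

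For a DAG $G$, let $F_j$ consist of $j$ and its children. Let $\mathcal B(G)$ be the set of matrices with positive diagonal whose $j$-th column is supported on $F_j$ for every $j$. The model of $G$ is
$$\mathcal M(G)=\{(B^\top B)^{-1}:B\in\mathcal B(G)\},$$
and $G$ *fits* $\Sigma$ if $\Sigma\in\mathcal M(G)$. Cholesky factorization recovers $B$ smoothly from $\Sigma$. Hence $\mathcal M(G)$ is a smooth manifold of dimension $n+\mathrm{Ad}(G)$, where $\mathrm{Ad}(G)$ is the number of edges.

### 2.2 False discovery

Write $D\preceq G$ if every d-separation of the DAG $G$ also holds in the DAG $D$.

**Definition 2** (Taeb et al., 2024). The *false discovery* of $G$ with respect to $G'$ is
$$\mathrm{FD}(G,G')=\mathrm{Ad}(G)-\max\{\mathrm{Ad}(D):D\preceq G,\ D\preceq G'\}.$$
The false discovery rate is $\mathrm{FD}(G,G')/\max\{\mathrm{Ad}(G),1\}$.

Both quantities depend only on the Markov equivalence classes. Each adjacency of $G$ that is absent from $G'$ contributes to $\mathrm{FD}(G,G')$. Appendix A collects the standard facts that we use.

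## 3 Counting coincidences

For a positive definite matrix $\Sigma$, let $\mathcal M(\Sigma)$ be the set of positive definite matrices that satisfy every statement $X_i\perp X_j\mid X_Z$ satisfied by $\Sigma$. This is a semialgebraic set, and it is contained in the model of every DAG that fits $\Sigma$.

**Definition 3.** The *number of coincidences* of an SEM with DAG $G^*$ and covariance matrix $\Sigma^*$ is $\dim\mathcal M(G^*)-\dim\mathcal M(\Sigma^*)$.

Only relations among the parameters that show up as conditional independencies are counted.

The next lemma compares this number with other assumptions. Call an edge $i\to j$ of $G^*$ *hidden* if $((\Sigma^*)^{-1})_{ij}=0$. The $m$-connected-collider faithfulness condition of Jahn et al. (2026) forbids a subgraph that has a unique root and consists of at least $m$ hidden edges.

**Lemma 4.**

- *(a) An SEM has no coincidences if and only if it is faithful.*
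- *(b) Suppose the weights and variances of an SEM with DAG $G^*$ are drawn from a joint density. Almost surely, every SEM with DAG $G^*$ obtained by changing at most $\kappa$ of them has at most $\kappa$ coincidences.*
- *(c) An SEM with $\kappa$ coincidences has at most $\kappa$ hidden edges. In particular, it satisfies $(\kappa+1)$-connected-collider faithfulness.*

## 4 The error of a sparse fit

Theorem 1 follows from statements about the intersection of two models. Throughout this section, $G$ and $G'$ are arbitrary DAGs on $[n]$, each with a fixed topological order. We write
$$d=\dim\big(\mathcal M(G)\cap\mathcal M(G')\big),\qquad k=\dim\mathcal M(G)-d,\qquad k'=\dim\mathcal M(G')-d.$$

### 4.1 Locating the disagreements

**Definition 5.** A *conflict* of $(G,G')$ is a pair $\{i,j\}$ that is non-adjacent in $G'$ and satisfies at least one of the following:

1. $i$ and $j$ are adjacent in $G$;
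2. they have a common child in $G$ that precedes at least one of them in the order of $G'$.

**Lemma 6.** *Suppose that $S$ meets every conflict of $(G,G')$ and of $(G',G)$. Then $G-S$ and $G'-S$ are Markov equivalent, and $\mathrm{FD}(G,G')$ is at most the number of edges of $G$ that meet $S$.*

**Proposition 7.** *There is a set of at most $k$ vertices that meets every conflict of $(G,G')$.*

To prove this, we view $\Sigma^{-1}$ as the Gram matrix of the columns of $B\in\mathcal B(G)$. We reveal these columns in the reverse topological order of the other graph, $G'$. At a generic point of the intersection, all but $k$ columns are unconstrained by those revealed earlier. A conflict between two unconstrained columns would force a diagonal entry of a positive definite matrix to vanish.

If $G$ has maximum degree at most $\Delta$, the two statements give
$$k\le\mathrm{FD}(G,G')\le\Delta(k+k').\tag{1}$$
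The lower bound holds because the model of any common lower bound $D$ lies in the intersection.

### 4.2 Counting false adjacencies

A few vertices can meet arbitrarily many edges, so Theorem 1(c) needs a further argument. We first consider edges with a common head.

**Proposition 8.** *Every vertex $u$ has at most $k+k'$ parents in $G$ that are not adjacent to $u$ in $G'$.*

The proof uses the orthogonal projection onto the tangent space of a DAG model, in the Fisher metric. At every point of the model, the diagonal of this projection in the monomial basis records the skeleton. The projections for $G$ and $G'$ differ by an operator of rank at most $k+k'$, and the parents in question index an invertible submatrix of that operator.

For edges with a common tail, we refine the column argument. Together the two cases give the following bound.

**Proposition 9.** *At most $k(2k+k'+1)$ adjacencies of $G$ are absent from $G'$.*

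The dependence on $k'$ is necessary. Let $Y$ be a linear combination of $s$ independent observed sources, with generic weights and variances, and put
$$X_1=\varepsilon_1,\qquad X_2=2X_1+Y+\varepsilon_2,\qquad X_3=X_2-X_1+\varepsilon_3.$$
This SEM has at most six coincidences by Lemma 4(b). The difference $X_2-X_3=\varepsilon_1-\varepsilon_3$ is independent of $X_3$ and the sources. Ordering the variables as (sources, $X_3,X_2,X_1$) therefore gives a fitting DAG that misses all $s$ edges from the sources to $X_2$. Thus the restriction on the number of edges in Assumption 2 is needed even to bound missed adjacencies.

### 4.3 Worst-case examples

**Proposition 10.** *For all integers $\kappa\ge1$ and $\Delta\ge3$, each of the following occurs for some $G^*$ and $\widehat G$ of maximum degree at most $\Delta$ that satisfy Assumptions 1 and 2:*

- *(a) at least $2\kappa$ vertices must be deleted to make the graphs Markov equivalent;*
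- *(b) $\mathrm{FD}(\widehat G,G^*)\ge(\Delta-1)\kappa$;*
- *(c) $\widehat G$ has at least $\kappa\min\{\kappa,\Delta\}/100$ false adjacencies.*

*In each case, the graphs have equally many edges, and $\widehat G$ is itself the DAG of an SEM with covariance $\Sigma^*$ and at most $\kappa$ coincidences.*

Observational data cannot distinguish the two SEMs. By the triangle inequality for skeletons, every estimator therefore makes $\Omega(\kappa\min\{\kappa,\Delta\})$ adjacency errors in expectation on one of the two models in (c).

The example for (c) consists of a chain and $s$ sources. In one graph, the sources act on the even vertices of the chain. In the other, the chain is reversed and they act on the odd vertices. Each graph has $s^2+4s-1$ edges, and they share only $2s+1$ adjacencies. Yet $5s-1$ coincidences suffice to confuse them. So tuning a vanishing fraction of the parameters can drive the false discovery rate to one.

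## 5 Near-coincidences in finite samples

With finitely many samples, an approximate coincidence is as misleading as an exact one, and it has positive probability. We now bound this probability in terms of the resulting error.

Fix $a>1$. Give each DAG $G$ a prior with a continuous positive density on the set of weights in $[-a,a]$ and variances in $[1/a,a]$. Let $p_G$ be the resulting marginal density of $N$ independent samples. The Bayes error for choosing between two equally likely DAGs is
$$\mathrm{err}_N(G,G')=\tfrac12\int\min\{p_G,p_{G'}\}.$$

**Theorem 11.** *Fix DAGs $G,G'$ of maximum degree at most $\Delta$, where $\Delta\ge1$, and let $r=\max\{\mathrm{FD}(G,G'),\mathrm{FD}(G',G)\}$. As $N\to\infty$,*
$$\Omega\big(N^{-r/2}\big)\le\mathrm{err}_N(G,G')\le N^{-r/(8\Delta)+o(1)}.$$

For example, suppose that $G^*$ has degree at most $\Delta$ and its parameters are drawn from its prior. Let $\widehat G$ maximize the marginal likelihood among DAGs of degree at most $\Delta$. It equals a given $G'\ne G^*$ with probability at most $2\,\mathrm{err}_N(G^*,G')$. For fixed $n$, a union bound gives
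$$\Pr\big(\mathrm{FD}(\widehat G,G^*)\ge t\big)\le N^{-t/(8\Delta)+o(1)}.$$

## 6 Discussion

Theorem 1 shows that the guarantee for sparsest fits degrades gradually as faithfulness fails. Inequality (1) and Theorem 11 also give a geometric and a statistical interpretation of false discovery. The guarantee differs in kind from that of Jahn et al. (2026). Theirs holds at every sample size for the best DAG in a reported set. Theorem 1 concerns the population distribution, but it holds for every sparsest DAG and controls false negatives as well.

Our results have three limitations. We do not give an efficient algorithm for finding a sparsest fit. The constants in Theorem 11 depend on the graphs and priors. Finally, the proofs use the linear Gaussian structure.

We leave open whether deleting $O(\kappa)$ vertices from $G^*$ always leaves a graph all of whose d-connections are true dependencies. Such a statement would help to bound the false negatives of constraint-based methods, including the $m$-conservative PC algorithm.

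## References

J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

T. Boege, T. Kahle, A. Kretschmer and F. Röttger. The geometry of Gaussian double Markovian distributions. *Scandinavian Journal of Statistics*, 2023. arXiv:2107.00134.

P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing Bayesian networks. *COLT*, 2017. arXiv:1612.03156.

D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 2002.

M. Drton, L. Henckel, B. Hollering and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, 2024.

R. J. Evans. Model selection and local geometry. *Annals of Statistics* 48, 2020.

D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics* 16, 1988.

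E. Jahn, V. Chandrasekaran, F. Eberhardt and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics* 14, 2014.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, 2018.

P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2001.

A. Taeb, P. Bühlmann and V. Chandrasekaran. Model selection over partially ordered sets. *PNAS* 121, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41, 2013.

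T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

## A Additional background

**Graphical models.** The model $\mathcal M(G)$ consists of exactly those positive definite matrices that satisfy the independencies entailed by $G$ (Lauritzen, 1996). Any other independence is the vanishing of a nonzero polynomial in the weights and variances (Spirtes et al., 2001). Two DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). Two vertices can be d-separated if and only if they are non-adjacent. Hence $D\preceq G$ implies that every adjacency of $D$ is an adjacency of $G$.

**Semialgebraic sets.** Semialgebraic bijections preserve dimension, and a semialgebraic set of dimension $d$ contains a smooth manifold of dimension $d$ (Bochnak et al., 1998, Chapter 2).

The *transcendence degree* of a point is the transcendence degree over $\mathbb Q$ of the field generated by its coordinates. For a nonempty semialgebraic set defined with rational coefficients, the dimension equals the largest transcendence degree of one of its points. This standard fact follows from cell decomposition over $\mathbb Q$: each cell is the graph of an algebraic map over an open subset of a coordinate subspace. All models and intersections below are defined with rational coefficients.

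## B Proofs

We begin with the properties of Definition 3.

**Proof of Lemma 4.** (a) A faithful SEM has $\mathcal M(\Sigma^*)=\mathcal M(G^*)$. For an unfaithful one, $\mathcal M(\Sigma^*)$ lies in the zero set of a nonzero polynomial in the parameters, so it has smaller dimension.

(b) The drawn parameters are almost surely algebraically independent. The parameters of an SEM on $G^*$ are rational functions of its covariance matrix. After $\kappa$ changes, the covariance matrix $\Sigma^*$ therefore has transcendence degree at least $\dim\mathcal M(G^*)-\kappa$. Since $\Sigma^*\in\mathcal M(\Sigma^*)$, the claim follows.

(c) For $\Sigma\in\mathcal M(G^*)$ and an edge $i\to j$,
$$(\Sigma^{-1})_{ij}=-\frac{A_{ji}}{\omega_j}+\sum_{c:\ i\to c\leftarrow j}\frac{A_{ci}A_{cj}}{\omega_c}.$$
Given $\omega$, these entries determine the rows of $A$ in reverse topological order. So the map $\Sigma\mapsto(\omega,((\Sigma^{-1})_{ij})_{i\to j})$ is injective on $\mathcal M(G^*)$. The equation $(\Sigma^{-1})_{ij}=0$ is a conditional independence, so the coordinate of each hidden edge vanishes on all of $\mathcal M(\Sigma^*)$. The codimension of $\mathcal M(\Sigma^*)$ is thus at least the number of hidden edges. ∎

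Next, we turn to Section 4.1.

**Proof of Lemma 6.** An adjacency present in only one graph is a conflict, so $G-S$ and $G'-S$ have the same adjacencies. Let $i\to c\leftarrow j$ be an unshielded collider in $G-S$. Since $\{i,j\}$ is not a conflict, $c$ follows both $i$ and $j$ in the order of $G'$. The triple is therefore a collider in $G'$ too. By symmetry, the graphs are Markov equivalent.

Let $D$ and $D'$ be obtained from $G$ and $G'$ by deleting the edges that meet $S$. They are Markov equivalent, and deleting edges preserves d-separations. So $D\preceq G$ and $D\preceq G'$, which gives the bound. ∎

For the rest of the analysis of $(G,G')$, label the vertices so that $1<\dots<n$ is the fixed order of $G'$. The sets $F_j$ always refer to $G$. A pair $i<j$ that is non-adjacent in $G'$ is then a conflict exactly when
$$F_i\cap F_j\cap[j]\neq\emptyset.\tag{2}$$
For $B\in\mathcal B(G)$ with columns $b_1,\dots,b_n$, let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $b_{j+1},\dots,b_n$. For $i\le j$, put
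$$f_{ij}=b_i^\top\Pi_jb_j.$$

**Lemma 12.** *Let $B\in\mathcal B(G)$ and $\Sigma=(B^\top B)^{-1}$.*

- *(a) The number $f_{ij}$ is the $(i,j)$ entry of $(\Sigma_{[j],[j]})^{-1}$. If $G'$ fits $\Sigma$ and $i<j$ are non-adjacent in $G'$, then $f_{ij}=0$.*
- *(b) The submatrix $(\Pi_j)_{[j],[j]}$ is positive definite.*

*Proof.* Let $W=\{j+1,\dots,n\}$.

(a) The inverse of $\Sigma_{[j],[j]}$ is the Schur complement of the $W\times W$ block of $B^\top B$. This is the Gram matrix of $\Pi_jb_1,\dots,\Pi_jb_j$. The coefficient of $X_i$ in the regression of $X_j$ on $X_1,\dots,X_{j-1}$ is therefore $-f_{ij}/f_{jj}$. If $G'$ fits $\Sigma$, this coefficient vanishes unless $i\to j$ in $G'$.

(b) Suppose that $y$ is supported on $[j]$ and $y^\top\Pi_jy=0$. Then $y=\sum_{w\in W}\lambda_wb_w$ for some $\lambda$. Restricting to the rows in $W$ gives $B_{W,W}\lambda=0$. In the order of $G$, the matrix $B_{W,W}$ is triangular with positive diagonal. Hence $\lambda=0$ and $y=0$. ∎

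**Proof of Proposition 7.** The set of $B\in\mathcal B(G)$ with $(B^\top B)^{-1}\in\mathcal M(G')$ has dimension $d$. Choose a point $B$ of transcendence degree $d$ in it. Let $\mathbb L_j$ be the field generated over $\mathbb Q$ by the entries of $b_{j+1},\dots,b_n$. The entries of $\Pi_j$ lie in $\mathbb L_j$. Define
$$\delta_j=|F_j|-\operatorname{trdeg}(\mathbb L_{j-1}/\mathbb L_j)\ge0,\qquad U=\{j:\delta_j>0\}.$$
Transcendence degree is additive in towers, so
$$|U|\le\sum_j\delta_j=n+\mathrm{Ad}(G)-d=k.\tag{3}$$
For $j\notin U$, the entries of $b_j$ indexed by $F_j$ are algebraically independent over $\mathbb L_j$, and hence linearly independent over it. Therefore
$$j\notin U,\quad y\in\mathbb L_j^n,\quad b_j^\top y=0\quad\Longrightarrow\quad y_c=0\ \text{ for all }c\in F_j.\tag{4}$$

Suppose that $i<j$ is a conflict with $i,j\notin U$, and choose $c$ in the set (2). Lemma 12(a) gives $b_i^\top(\Pi_jb_j)=0$. The vector $\Pi_jb_j$ has entries in $\mathbb L_{j-1}\subseteq\mathbb L_i$. Applying (4) at $i$ gives $(\Pi_jb_j)_c=0$, that is, $b_j^\top(\Pi_je_c)=0$. Applying (4) at $j$ now gives $(\Pi_j)_{cc}=0$. Since $c\le j$, this contradicts Lemma 12(b). ∎

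For Proposition 8, we need a description of tangent spaces. Fix $\Sigma\in\mathcal M(G)$ and $X\sim\mathcal N(0,\Sigma)$. Identify a symmetric matrix $K$ with the quadratic form $X^\top KX$, and use covariance as the inner product on these forms. Let $T$ be the tangent space of $\{B^\top B:B\in\mathcal B(G)\}$ at $\Sigma^{-1}$, and let $\pi$ be the orthogonal projection onto $T$.

**Lemma 13.** *If $v$ precedes $u$ in the order of $G$, then*
$$\pi(X_uX_v)=X_u\,\mathbb E[X_v\mid X_{\mathrm{Pa}(u,G)}]+q,$$
*where $q$ is a quadratic form in the variables that precede $u$.*

*Proof.* Let $\varepsilon=BX$. The derivative of $B\mapsto\|BX\|^2$ in direction $\dot B$ is $2\sum_u\varepsilon_u(\dot BX)_u$. Hence $T$ is the sum of the spaces
$$T_u=\varepsilon_u\cdot\operatorname{span}\big(\varepsilon_u,X_{\mathrm{Pa}(u,G)}\big).$$
Let $Q_u$ be spanned by the products $\varepsilon_u\varepsilon_w$ in which $w$ equals or precedes $u$. These spaces form an orthogonal decomposition of all quadratic forms, and $T_u\subseteq Q_u$. So $\pi$ maps each $Q_u$ into itself. In particular, it maps the space $P_u$ of forms in the predecessors of $u$ into itself.

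Modulo $P_u$, we have $X_uX_v\equiv\varepsilon_uX_v/B_{uu}$. Write $X_v=\bar X_v+R$, where $\bar X_v=\mathbb E[X_v\mid X_{\mathrm{Pa}(u,G)}]$. Then $\varepsilon_u\bar X_v\in T_u$. The form $\varepsilon_uR\in Q_u$ is orthogonal to $T_u$, since $\varepsilon_u$ is independent of the preceding variables and $R$ is uncorrelated with the parents of $u$. Thus
$$\pi(X_uX_v)\equiv\varepsilon_u\bar X_v/B_{uu}\equiv X_u\bar X_v\pmod{P_u}.\qquad∎$$

**Proof of Proposition 8.** Choose $\Sigma$ on a smooth $d$-dimensional manifold inside $\mathcal M(G)\cap\mathcal M(G')$. Let $T,T'$ and $\pi,\pi'$ be the tangent spaces and projections of the two models at this point. Then $\dim(T\cap T')\ge d$. The operator $\pi-\pi'$ vanishes on $T\cap T'$ and on $(T+T')^\perp$, so
$$\operatorname{rank}(\pi-\pi')\le\dim T+\dim T'-2\dim(T\cap T')\le k+k'.$$

Let $C$ be the set of parents of $u$ in $G$ that are not adjacent to $u$ in $G'$. For $v,w\in C$, let $M_{wv}$ and $M'_{wv}$ be the coefficients of the monomial $X_uX_w$ in $\pi(X_uX_v)$ and $\pi'(X_uX_v)$, respectively. Lemma 13 shows that $M$ is the identity matrix. To compute $M'$, we apply Lemma 13 to $G'$.

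- If $v<u$, every monomial of $\pi'(X_uX_v)$ that contains $X_u$ has the form $X_uX_p$ with $p\in\mathrm{Pa}(u,G')$. No such $p$ lies in $C$, so $M'_{wv}=0$ for all $w$.
- If $v>u$, the term $X_v\,\mathbb E[X_u\mid X_{\mathrm{Pa}(v,G')}]$ does not contain $X_u$, since $u\notin\mathrm{Pa}(v,G')$. The remainder involves only variables before $v$. So $M'_{wv}=0$ unless $w<v$.

Thus $M'$ is strictly triangular and $M-M'$ is invertible. It is a submatrix of $\pi-\pi'$ in the monomial basis, which gives $|C|\le k+k'$. ∎

**Proof of Proposition 9.** Take $B$, $\mathbb L_j$, $\delta_j$ and $U$ from the proof of Proposition 7. Call an edge of $G$ *bad* if its endpoints are non-adjacent in $G'$. Every bad edge is a conflict, so it meets $U$. By Proposition 8, at most $k(k+k')$ bad edges have their head in $U$.

Now fix $u\in U$ and consider the heads $v\notin U$ of bad edges $u\to v$. Split them into groups: one for the heads with $v<u$, and one for each maximal interval of $\{u+1,\dots,n\}\setminus U$. Each such interval is immediately preceded by an element of $U$, so there are at most $k+1$ groups.

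We claim that every group $C$ has $|C|\le\delta_u$. It suffices to find $|C|$ linear forms with coefficients in $\mathbb L_u$ that vanish at $b_u$ and whose restrictions to the coordinates in $C\subseteq F_u$ are linearly independent.

*Heads before $u$.* For $v\in C$, we have $f_{vu}=0$, so (4) at $v$ gives $(\Pi_ub_u)_v=0$. Use the forms $y\mapsto(\Pi_uy)_v$. Their matrix on the coordinates in $C$ is $(\Pi_u)_{C,C}$, which is invertible by Lemma 12(b).

*Heads in an interval $I$ after $u$.* Use the forms $y\mapsto y^\top\Pi_vb_v$ for $v\in C$. Their coefficients lie in $\mathbb L_u$, and they vanish at $b_u$ because $f_{uv}=0$. We must show that
$$\Theta=\det\big[(\Pi_vb_v)_c\big]_{v,c\in C}$$
is nonzero. Let $t=\max I$. Since $I\cap U=\emptyset$, the entries $B_{cw}$ with $w\in I$ and $c\in F_w$ are algebraically independent over $\mathbb L_t$. The number $\Theta$ is the value of a rational function of these entries with coefficients in $\mathbb L_t$. Its denominator is a product of Gram determinants, which are nonzero throughout $\mathcal B(G)$. It therefore suffices to find one choice of the columns in $I$ at which this function is nonzero.

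Choose $b_w=e_w$ for all $w\in I$. The resulting matrix still lies in $\mathcal B(G)$, and the entries in the determinant become $(\Pi_v)_{cv}$. They vanish for $c>v$, since $e_c$ is then among the columns annihilated by $\Pi_v$. They are positive for $c=v$ by Lemma 12(b). So the determinant is nonzero, which proves the claim.

By (3), at most $(k+1)\sum_u\delta_u=k(k+1)$ bad edges have their head outside $U$. Adding the two bounds gives $k(2k+k'+1)$. ∎

We can now prove the main theorem.

**Proof of Theorem 1.** Take $G=G^*$ and $G'=\widehat G$. Both graphs fit $\Sigma^*$, so the intersection of their models contains $\mathcal M(\Sigma^*)$. Hence
$$k\le\kappa,\qquad k'=k+\mathrm{Ad}(\widehat G)-\mathrm{Ad}(G^*)\le\kappa.$$
Apply Proposition 7 to $(G,G')$ and to $(G',G)$, and let $S$ be the union of the two sets. Lemma 6 gives (a) and $\mathrm{FD}(G^*,\widehat G)\le2\Delta\kappa$. By Proposition 9, $\widehat G$ misses at most $3\kappa^2+\kappa$ adjacencies. Finally, $\mathrm{Ad}(\widehat G)\le\mathrm{Ad}(G^*)$ implies that $\mathrm{FD}(\widehat G,G^*)\le\mathrm{FD}(G^*,\widehat G)$, and that $\widehat G$ has no more false adjacencies than missed ones. ∎

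Next, we construct the examples from Section 4.3.

**Proof of Proposition 10.** Let $G,G'$ have equally many edges. Let $\mathcal Y$ be the set of points in $\mathcal M(G)\cap\mathcal M(G')$ at which all edge weights of both graphs are nonzero. Call $(G,G')$ an *$h$-pair* if $\dim\mathcal Y\ge\dim\mathcal M(G)-h$.

For such a pair, take $\Sigma\in\mathcal Y$ of maximal transcendence degree. Then $\dim\mathcal M(\Sigma)\ge\dim\mathcal Y$, so $\Sigma$ is generated by SEMs with DAGs $G$ and $G'$, each with at most $h$ coincidences. The disjoint union of an $h_1$-pair and an $h_2$-pair is an $(h_1+h_2)$-pair.

(a) Let $G$ have the edge $2\to4$ and all edges from $\{2,4\}$ to $\{1,3\}$. Let $G'$ have the edge $1\to3$ and all edges from $\{1,3\}$ to $\{2,4\}$. With $K=\Sigma^{-1}$, their models are defined by $K_{13}=0$ and $K_{24}=0$, respectively.

Impose both equations and take the other four off-diagonal entries to be negative. This family has dimension $8$, whereas each model has dimension $9$. The weights on the four common adjacencies are nonzero. The weight of $2\to4$ is a positive multiple of $K_{12}K_{14}/K_{11}+K_{23}K_{34}/K_{33}>0$, and similarly for $1\to3$. So this is a $1$-pair of degree $3$. The graphs differ on the disjoint pairs $\{1,3\}$ and $\{2,4\}$, so $\kappa$ copies require $2\kappa$ deletions.

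(b) This construction extends Figure 2 of Jahn et al. (2026). Take a complete DAG on a set $C$ of $\Delta-1\ge2$ vertices, and two further vertices $x,z$. For every $c\in C$, let $G$ contain $x\to c\to z$ and let $G'$ contain $x\to c\leftarrow z$. In the coordinates $B'\in\mathcal B(G')$, the intersection of the models is the zero set of
$$g=\sum_{c\in C}B'_{cx}B'_{cz},$$
which is irreducible because $|C|\ge2$.

Choose all free entries of $B'$ except one $B'_{cx}$ to be algebraically independent, and solve $g=0$ for that entry. Any polynomial over $\mathbb Q$ that vanishes at this point is a multiple of $g$. So an edge weight that vanishes at this point vanishes on the whole intersection. No weight does so, because the intersection contains all distributions in which $X_x$ is independent of the other variables, and all those in which $X_z$ is. Hence this is a $1$-pair of degree $\Delta$.

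In $\kappa$ disjoint copies, a common lower bound $D$ must d-separate each pair $x,z$ both given $\emptyset$ and given the corresponding $C$. A common neighbor of $x$ and $z$ in $D$ would violate one of these statements. So $D$ omits at least $\Delta-1$ adjacencies in each copy.

(c) Let $s\ge3$ and $L=2s$. The variables are $x_0,\dots,x_L$ and $y_1,\dots,y_s$. For $1\le t\le L$, choose coefficients $\gamma_{tj}$ that vanish exactly when $t$ is odd and satisfy $\sum_t\gamma_{tj}=0$ for every $j$. Put
$$z_t=x_t-x_{t-1}+\sum_j\gamma_{tj}y_j.$$
Since $\sum_tz_t=x_L-x_0$, expanding the squares gives
$$\frac{x_0^2}{L}+\sum_{t=1}^L\Big(z_t+\frac{x_0}{L}\Big)^2=\sum_{t=1}^Lz_t^2+\frac{2x_0x_L}{L}=\frac{x_L^2}{L}+\sum_{t=1}^L\Big(z_t-\frac{x_L}{L}\Big)^2.$$
Add $\sum_jy_j^2$ throughout. On the left, read the $t$-th summand as the structural equation for $x_t$. On the right, read it as the structural equation for $x_{t-1}$. We obtain two SEMs with the same inverse covariance matrix and the following edges:

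| | chain | endpoint | sources |
|---|---|---|---|
| $G$ | $x_{t-1}\to x_t$ | $x_0\to x_t$ for $t\ge2$ | $y_j\to x_t$ for even $t$ |
| $G'$ | $x_t\to x_{t-1}$ | $x_L\to x_{t-1}$ for $t\le L-1$ | $y_j\to x_{t-1}$ for even $t$ |

Each graph has $n=3s+1$ vertices, $s^2+4s-1$ edges and maximum degree $2s$. All weights are nonzero. The coefficients $\gamma$ range over a set of dimension $s(s-1)$, and we may also rescale each variable by a positive factor. The diagonal of $B$ determines these factors, and $B$ then determines $\gamma$. Thus $\dim\mathcal Y\ge n+s(s-1)$, and this is a $(5s-1)$-pair. None of the $s^2$ adjacencies at the sources is shared.

Given $\kappa$ and $\Delta$, let $s=\lfloor\min\{\kappa/5,\Delta/2\}\rfloor$. If $s\ge3$, take $\lfloor\kappa/(5s)\rfloor\ge\kappa/(10s)$ copies. Since $s\ge\frac3{20}\min\{\kappa,\Delta\}$, they have at least $\kappa s/10\ge\kappa\min\{\kappa,\Delta\}/100$ false adjacencies. If $s\le2$, then $\min\{\kappa,\Delta\}<15$, and the $\kappa$ false adjacencies from (a) suffice. ∎

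Finally, we prove the bounds on the Bayes error.

**Proof of Theorem 11.** Constants may depend on the graphs and priors, but not on $N$.

*Upper bound.* Take maximal families of pairwise disjoint conflicts of $(G,G')$ and of $(G',G)$, with sizes $\nu$ and $\nu'$. By symmetry, assume $\nu\ge\nu'$. Their at most $4\nu$ endpoints meet all conflicts, so Lemma 6 gives $r\le4\Delta\nu$. Write the first family as $i_t<j_t$ for $t=1,\dots,\nu$, with $j_1>\dots>j_\nu$.

By Lemma 12(a), each $f_{i_tj_t}$ is a smooth function of $\Sigma$. Let $\hat f_t$ be its value at the sample covariance matrix, and put $\eta=N^{-1/2}\log N$. Consider the test that chooses $G'$ exactly when $|\hat f_t|\le\eta$ for all $t$.

Both priors are supported on compact sets of positive definite matrices. Standard concentration of Gaussian sample covariances therefore gives $|\hat f_t-f_{i_tj_t}|\le\eta$ for all $t$, except with probability $\exp(-\Omega(\log^2N))$. Outside this exceptional event, the test never errs under $G'$. Under $G$, it errs only if all the events
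$$E_t=\{|f_{i_tj_t}|\le2\eta\}$$
occur.

The prior on $B$ is at most a constant times the uniform distribution on a compact box in $\mathcal B(G)$. We work under this uniform distribution, for which the free entries of $B$ are independent. Fix $t$, write $(i,j)=(i_t,j_t)$, and take $c$ in the set (2). Condition on all entries except $\xi=B_{ci}$ and $\zeta=B_{cj}$.

This determines $E_1,\dots,E_{t-1}$. Indeed, for $t'<t$, the event $E_{t'}$ involves only column $i_{t'}$ and the columns from $j_{t'}$ onwards, none of which is $i$ or $j$. It also determines $\Pi_j$, and
$$f_{ij}=(\lambda\zeta+\alpha)\xi+\beta\zeta+\gamma,\qquad\lambda=(\Pi_j)_{cc},$$
for constants $\alpha,\beta,\gamma$ fixed by the conditioning. By Lemma 12(b) and compactness, $\lambda$ is bounded away from zero. Given $\zeta$, the event $E_t$ has probability at most $\min\{1,O(\eta/|\lambda\zeta+\alpha|)\}$. Integrating over $\zeta$ gives $O(\eta\log(1/\eta))$, uniformly in the conditioning. Hence
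$$\Pr(E_1\cap\dots\cap E_\nu)=O\big((\eta\log(1/\eta))^\nu\big)\le N^{-\nu/2+o(1)}.$$
The upper bound follows from $\nu\ge r/(4\Delta)$.

*Lower bound.* Let $D$ attain the maximum in Definition 2, and let $d_0=\dim\mathcal M(D)$. Both models contain $\mathcal M(D)$ and have dimension at most $d_0+r$. Put $h=N^{-1/2}$.

A small fixed neighborhood of the identity matrix in $\mathcal M(D)$ contains $\Omega(h^{-d_0})$ centers of disjoint Frobenius balls of radius $h$. The parameters of these centers lie in a compact part of the interior of each prior's support. Since both parametrizations are Lipschitz there, each prior gives each ball mass $\Omega(h^{d_0+r})$.

Two Gaussian distributions in the same ball have Kullback–Leibler divergence $O(h^2)$. Their $N$-sample densities $p,p'$ therefore satisfy
$$\int\min\{p,p'\}\ge\tfrac12e^{-\mathrm{KL}(p,p')}=\Omega(1)$$
(Tsybakov, 2009, Lemma 2.6). The functional $(p,p')\mapsto\int\min\{p,p'\}$ is monotone, concave and positively homogeneous. Averaging within each ball and summing over the balls gives
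$$\mathrm{err}_N(G,G')=\Omega\big(h^{-d_0}h^{d_0+r}\big)=\Omega\big(N^{-r/2}\big).\qquad∎$$
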